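# Inertia Need Not Stabilize Strategic Communication in Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strategic-CODA model of Munif et al., agents average quantized public signals, and the quantizers are cheap talk equilibria that depend on the network and on inertia. Those authors conjecture that enough inertia makes the public signals settle. We show that this fails even for typical initial opinions. Throughout, agents share an inertia $\alpha$, use the credible codes induced by that $\alpha$, and start from independent uniform opinions. For codes with at least three bins, one fixed directed ladder switches forever with a probability and an amplitude bounded below uniformly in $\alpha\in[1/2,1)$. On a family of strongly connected directed networks with $N$ agents, the probability of settling is at most $e^{-cN}$ at every such $\alpha$, which is optimal up to the constant $c$. If codes with one, two, and three bins may be mixed, the conjectured threshold can be reversed. For any $\alpha^*\in[1/2,1)$, there are networks that settle from every initial state when $\alpha<\alpha^*$, and with exponentially small probability when $\alpha>\alpha^*$. All these constructions use exactly balanced weights.

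**Index Terms.** Multi-agent systems, monotone systems, opinion dynamics, strategic communication.

## I. Introduction

Continuous-opinion discrete-action (CODA) models describe agents who hold graded beliefs but observe only coarse public stances [2], [3]. Munif, Couthures, Varma, Lasaulce, and Başar [1] derive these stances from a cheap talk game [4] on the influence network. In their *strategic-CODA dynamics*, private opinions converge exactly when the aggregate public signal becomes constant. They simulate a five-agent network that keeps switching at low inertia and settles at higher inertia. They then conjecture that every topology and quantizer profile has an inertia threshold beyond which all trajectories settle [1, Sec. VII-B].

There is good reason to expect this for most initial states. The update is order-preserving, and raising inertia shortens its step, so it resembles a cooperative differential equation. By Hirsch's theorem, almost every bounded solution of a smooth irreducible cooperative equation approaches the set of equilibria [5]. Oscillations in continuous-time excitatory rings are accordingly unstable [6].

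Discrete time does allow cycles. Period two is classical for symmetric threshold networks [7] and occurs in a CODA model from symmetric initial states [3]. Regulatory circuits with a similar leaky update have stable periodic orbits [8], and cooperative Boolean networks can cycle from most initial states [9]. These results give no lower bound on the probability of cycling that survives as the step vanishes. This leaves the question: *Does high inertia at least make persistent switching unlikely?*

The answer is no, for a reason particular to [1]. A more inert audience induces more exaggeration, so the quantizer thresholds shrink in proportion to the step. We use this to build slow waves whose rising and falling fronts advance with exactly the same integer delay. Locking of front speeds is known in coupled map lattices [10], [11]. What is new here, to our knowledge, is that on a fixed finite network it captures a set of initial states whose size does not vanish with the step. The main contributions are:

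1) For codes with $L\ge3$ bins, we give a directed ladder on which every opinion swings forever with probability bounded below uniformly in $\alpha\in[1/2,1)$. Twelve agents suffice for $\alpha$ near $1$ outside a set of density zero at $1$ (Theorem 1).

2) We show that the worst-case probability of settling is $e^{-\Theta(N)}$ at every such inertia, along an arithmetic progression of sizes $N$. The same networks work for all these $\alpha$ and $L$ (Theorem 2).

3) Using codes with at most three bins, we construct networks on which raising inertia past any prescribed $\alpha^*\in[1/2,1)$ destroys convergence (Theorem 3).

**Notation.** Vectors and matrices are bold, $\mathbf 1$ is the all-ones vector, and vector inequalities are component-wise. We write $h:=1-\alpha$. Time intervals contain integers only.

## II. Strategic-CODA Dynamics and the Inertia Conjecture

### A. Model and Credible Codes

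Let $\mathbf W=[w_{ij}]$ be an $N\times N$ row-stochastic matrix with zero diagonal and no zero column. Agent $j$ is a *source* of agent $i$ if $w_{ij}>0$. With a common inertia $\alpha\in[0,1)$, opinions in $[-1,1]^N$ evolve by

$$\mathbf x(t+1)=\mathbf f(\mathbf x(t)):=\alpha\mathbf x(t)+h\mathbf W\mathbf q(\mathbf x(t)),\tag{1}$$

where $\mathbf q(\mathbf x)=(q_i(x_i))_i$ is the *public profile*. The exaggeration factor of agent $i$ is

$$\xi_i=\frac1h\cdot\frac{\sum_kw_{ki}}{\sum_kw_{ki}^2}\ge\frac1h.\tag{2}$$

If all nonzero entries of column $i$ equal $w$, then $\xi_i=1/(hw)$.

For $\xi>1$, put $\eta=\operatorname{arccosh}(2\xi-1)$. By [1, Prop. 3 and Thm. 4], the $L$-bin credible code under the uniform prior has thresholds and levels

$$\tau_\ell=\frac{\sinh(\eta(\ell-L/2))}{\sinh(\eta L/2)},\qquad r_\ell=\frac{\tau_{\ell-1}+\tau_\ell}{2},\tag{3}$$

and $r_\ell+r_{\ell+1}=2\xi\tau_\ell$ at interior thresholds. It maps $(\tau_{\ell-1},\tau_\ell)$ to $r_\ell$ for $1\le\ell\le L$. The one-bin code is identically $0$. The two-bin code has threshold $0$ and levels $\pm1/2$. Neither depends on $\xi$, and we also use them when $\xi=1$. Every code is nondecreasing, so $\mathbf f$ is order-preserving.

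**Standing Assumption 1.** Each $q_i$ is the $L_i$-bin credible code for the factor (2), with any deterministic choice of adjacent level at a threshold. Codes therefore depend on $\alpha$ but not on time. Probabilities refer to $\mathbf x(0)$ uniform on $[-1,1]^N$.

**Definition 1 (Settling and swinging).** A trajectory *settles* if its public profile is eventually constant. Agent $i$ *swings with amplitude* $\kappa$ if it infinitely often has $x_i>\kappa$ and broadcasts its top level, and infinitely often has $x_i<-\kappa$ and broadcasts its bottom level.

For $L\ge3$, write $\varepsilon=e^{-\eta}$, $\tau=\tau_{L-1}$, $r=r_L=(1+\tau)/2$, and $\gamma=r_{L-1}/r_L$. The formulas above give

$$\begin{gathered}\frac1\xi=\frac{4\varepsilon}{(1+\varepsilon)^2},\qquad 0<\tau<\varepsilon,\qquad \tau_{L-2}\le\varepsilon\tau,\\ \gamma=\varepsilon\,\frac{1-\varepsilon^{L-3}}{1-\varepsilon^{L-1}}\in[0,\varepsilon),\qquad \tau=\frac{r(1+\gamma)}{2\xi}.\end{gathered}\tag{4}$$

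### B. Fast Switching

Taken literally, the conjecture already fails on the network that motivated it.

**Proposition 1 (Period two at every inertia).** *Let all agents use the same odd $L\ge3$. For every $\alpha\in[0,1)$, there is a non-settling orbit of period two on:*

*i) every undirected $\Delta$-regular graph with $\Delta\ge2$ and uniform weights;*

*ii) the network of [1, Sec. VII-B] with groups $\{1,2\}$ and $\{3,4,5\}$, where each agent splits weight $0.8$ evenly over the rest of its group and $0.2$ evenly over the other group.*

*Proof.* Since $h\ge1/\xi$, we have $1+\alpha\le2(1+\varepsilon^2)/(1+\varepsilon)^2$. Hence $(1+\alpha)(1+\gamma)<2$, and by (4),

$$\frac{r}{(1+\alpha)\xi}>\tau.\tag{5}$$

i) Let $\mathbf A$ be the adjacency matrix, and let $\mathbf z$ minimize $\mathbf z^\top\mathbf A\mathbf z+\frac12\|\mathbf z\|_1$ over $\{-1,0,1\}^N$. Opposite signs on one edge and zeros elsewhere give the value $-1$, so $\mathbf z\ne0$. Optimality in each coordinate gives $z_i=-\operatorname{sign}((\mathbf A\mathbf z)_i)$, with $\operatorname{sign}(0)=0$. Put $\mathbf x=-r\mathbf A\mathbf z/((1+\alpha)\xi)$, where $\xi=\Delta/h$. By (5), $\mathbf q(\pm\mathbf x)=\pm r\mathbf z$, so $\mathbf f(\pm\mathbf x)=\mp\mathbf x$.

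ii) Here $\xi_1=\xi_2=110/(67h)$, so $0.8h>1/\xi_1$. Put $\mathbf x=(y,-y,0,0,0)^\top$ with $y=0.8hr/(1+\alpha)$, where $r$ is the top level of agents 1 and 2. By (5), $\mathbf q(\pm\mathbf x)=\pm(r,-r,0,0,0)^\top$, and again $\mathbf f(\pm\mathbf x)=\mp\mathbf x$. ∎

**Remark 1 (Fixed quantizers).** The conjecture also fails if the quantizers are held fixed as $\alpha$ varies. Two agents with two-bin codes who listen to each other alternate forever from $(y,-y)$, where $y=h/(2+2\alpha)$.

Such examples say little about typical behavior, because fast switching is rare at high inertia.

**Proposition 2 (Fast switching is rare).** *Let $L_i\le L$ for all $i$, and let $T\ge1$. Consider the event that some agent, from some time on, broadcasts levels from both sides of one fixed threshold within every $T+1$ consecutive periods. Its probability is at most $N^2(L-1)hT$.*

*Proof.* Fix the agent and threshold, and let $E$ be the corresponding set of initial states. Suppose $\mathbf x\in E$ and $\mathbf y\ge\mathbf x+2hT\mathbf 1$. Opinions move by at most $2h$ per period, so $\mathbf y\ge\mathbf f^j(\mathbf x)$ for $0\le j\le T$. Hence $\mathbf f^t(\mathbf y)\ge\mathbf f^{t+j}(\mathbf x)$ for all $t$. From $\mathbf y$ the agent eventually stays on the upper side, so $\mathbf y\notin E$.

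Thus each line $\{\mathbf x+u\mathbf 1\}$ meets $E$ in a set of parameters $u$ of diameter at most $2hT$. These lines enter the cube through $N$ faces of area $2^{N-1}$, so $\mathbb P(E)\le NhT$. Sum over agents and thresholds. ∎

A counterexample with nonvanishing probability must therefore switch slowly. We now build one.

## III. Persistent Switching on the Directed Ladder

**Definition 2 (Directed ladder).** The ladder with $n$ rungs has agents $(k,b)$, where $k\in\mathbb Z_n$ and $b\in\{0,1\}$. Agent $(k,b)$ gives weight $1/2$ to its *twin* $(k,1-b)$ and weight $1/2$ to its *predecessor* $(k-1,b)$.

**Theorem 1 (Switching uniformly in inertia).** *Let all agents of the directed ladder use the same $L\ge3$.*

*i) **Every inertia.** Let $n=2020$. For every $\alpha\in[1/2,1)$, with probability at least $(3/80)^{4040}$, all agents swing with amplitude $1/3$.*

*ii) **Small ladders.** There is a set $\mathcal R$, depending only on $L$, such that $\mathcal R\cap[1-H,1)$ has Lebesgue measure $O(H^{3/2})$ as $H\to0$, and for every $n\ge6$,*

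$$\liminf_{\alpha\to1,\ \alpha\notin\mathcal R}\mathbb P(\text{all agents swing with amplitude }1/3)\ge\max\Big\{2^{-12},\ 1-2\big(\tfrac{63}{64}\big)^{\lfloor n/3\rfloor}\Big\}.$$

The mechanism is as follows. When a rung disagrees with its predecessor, its two inputs cancel and its opinions decay toward zero. It changes stance only on reaching a threshold of order $h$, after about $h^{-1}\ln(1/h)$ periods. During that wait, the memory of earlier events shrinks by a factor of order $h$. Fronts a few rungs apart therefore affect each other's timing by much less than one period, and discrete time usually rounds the effect away. The rest of this section makes this precise, including at the values of $\alpha$ where the rounding is borderline.

### A. Reduction to a Scalar Inequality

For later use we allow a general weight $w\in[1/8,1/2]$. In this section $h\le1/2$, and

$$x_{k,b}(t+1)=\alpha x_{k,b}(t)+hw\big[q(x_{k,1-b}(t))+q(x_{k-1,b}(t))\big],\tag{6}$$

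where $q$ is the $L$-bin code for $\xi=1/(hw)$ and $L\ge3$. Tie-breaking may differ between agents.

The map $\varepsilon\mapsto4\varepsilon/(1+\varepsilon)^2$ increases on $(0,1)$ and exceeds $h/2$ at $\varepsilon=h/6$. So (4) gives $\varepsilon<h/6\le1/12$ and $1/2<r<13/24$.

We measure opinions in units of $2wr$. The top threshold becomes $\theta:=\tau/(2wr)=h(1+\gamma)/4$, and

$$h/4\le\theta<\min\{h/3,\,1/7\},\qquad h-2\theta-\alpha\theta>\theta.\tag{7}$$

The last inequality is equivalent to $(4-h)(1+\gamma)<4$, which holds because $\gamma<h/4$.

Define the nondecreasing function

$$s(u)=\begin{cases}1,&u>\theta,\\ \gamma,&\theta/2<u\le\theta,\\ -\gamma,&-\theta<u\le\theta/2,\\ -1,&u\le-\theta.\end{cases}$$

The code is symmetric and $\tau_{L-2}<\tau/2$. Hence both $q(x)/r$ and $-q(-x)/r$ are at least $s(x/(2wr))$, whatever the tie-breaking.

For a divisor $p$ of $n$ and $k\in\mathbb Z$, let $v_k(t)$ be the minimum of $x_{k',b}(t)/(2wr)$ over $b$ and over $k'\equiv k\pmod p$. We take $p=n$ unless stated otherwise. Then $v_{k+p}=v_k$, and

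$$v_k(t+1)\ge\alpha v_k(t)+\frac h2\big[s(v_k(t))+s(v_{k-1}(t))\big].\tag{8}$$

The same holds when $v$ is built from $-\mathbf x$. Since $s\ge-1$ and $v_k(0)\ge-8$,

$$1+v_k(t+j)\ge\alpha^j(1+v_k(t)),\qquad v_k(t)\ge-1-7\alpha^t.\tag{9}$$

**Lemma 1 (Slow erosion).** *Let $a\le1$, and let the integer $g\ge0$ satisfy $a\alpha^g>\theta$. If $v_k(t)\ge a$, then $v_k>\theta$ on $[t,t+g]$. If $v_k(0)\ge a$ on a run of consecutive rungs, then the $i$-th rung of the run has $v>\theta$ on $[0,ig]$.*

*Proof.* While $v_k>\theta$, the bracket in (8) is nonnegative. This gives the first claim, and the case $i=1$ of the second. If rung $i-1$ of the run exceeds $\theta$ on $[0,(i-1)g]$, then during that interval the bracket of rung $i$ equals $2$ and its value stays at least $a$. The first claim adds $g$ more periods. ∎

### B. Front Delay and Resonance

Put

$$G=1+2\theta/\alpha,\qquad \rho_j=G-\theta\alpha^{-j}\quad(j\in\mathbb Z).\tag{10}$$

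As Lemma 3 will show, $\rho_j$ is the head start above $-1$ that lets a rung follow a rising predecessor within $j$ periods. The sequence decreases to $-\infty$, and $\rho_0>6/7$.

**Definition 3 (Delay and resonance).** Given a margin $\delta\in(0,h/4]$, the *delay* $d$ is the least integer with $\rho_d<\delta$. The inertia is *$\delta$-resonant* if $\rho_d>-\delta$. We write $\lambda=\alpha^d$.

**Lemma 2 (Size of the delay).** *We have $d\ge3$ and*

$$h/16\le\theta/4<\lambda<\theta<h/3,\qquad \rho_{d-1}-\rho_d>h.\tag{11}$$

*Proof.* From $\rho_d<\delta$ we get $\theta/\lambda>G-\delta>1$. So $\lambda<\theta<1/7$, which forces $d\ge3$ because $\alpha\ge1/2$. Since $2\theta<h$, we have $G<1/\alpha$. Then $\rho_{d-1}>0$ gives $\lambda>\alpha\theta/G>\alpha^2\theta\ge\theta/4$. Finally, $\rho_{d-1}-\rho_d=h\theta/\lambda>h$. ∎

### C. Lossless Transport of Pulses

For an integer $T\ge2d$, define a *pulse* $\psi:\mathbb Z\to[-1,1]$ by

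$$\psi(0)=-\gamma,\qquad\psi(j)=1\ \ (0<j<T),\qquad\psi(T)=\gamma,$$

and $\psi(j)=-1$ otherwise. Fix an integer $t_0\ge0$ and put $t_k=t_0+kd$. We seek the bound

$$s(v_k(t))\ge\psi(t-t_k),\tag{12}$$

which says that a positive stance advances by one rung every $d$ periods without getting shorter.

**Lemma 3 (Pulse transport).** *Let $k_0\ge0$ be an integer, and suppose that:*

*a) (12) holds for all $k\le k_0$ and $t\ge0$;*

*b) $\alpha^{T-d-1}<\rho_{d-1}$;*

*c) for each $k>k_0$, if (12) holds for all rungs on $[0,t_{k-1}]$, then $v_k(t_{k-1})>-1+\rho_d$.*

*Then (12) holds for all $k$ and all $t\ge0$. Moreover, every agent infinitely often has an opinion above $2w/3$ and broadcasts its top level.*

*Proof.* We use strong induction on $t$. By a) and $s\ge-1$, only the case $k>k_0$ and $0\le t-t_k\le T$ needs proof. Write $y_j=v_k(t_k+j)$. Since $0\le t_{k-1}<t$, condition c) gives $y_{-d}>-1+\rho_d$.

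For $-d\le j<t-t_k$, inequality (8) and the induction hypothesis give $y_{j+1}\ge\alpha y_j+I_j$, where $I_j=\frac h2[\psi(j)+\psi(j+d)]$. Explicitly,

$$I_j=\begin{cases}-2\theta,&j=-d,\\ 0,&-d<j<0,\\ h-2\theta,&j=0,\\ h,&0<j<T-d,\\ 2\theta,&j=T-d,\\ 0,&T-d<j<T.\end{cases}$$

The following estimates therefore hold for all indices up to $t-t_k$.

*Rising front.* By (10),
$$y_0\ge\alpha^d(y_{-d}-2\theta/\alpha)>\alpha^d(\rho_d-G)=-\theta,$$
so $s(y_0)\ge-\gamma$. Then $y_1>-\alpha\theta+h-2\theta>\theta$ by (7).

*Plateau.* For $1\le j\le T-d$,
$$y_j\ge\alpha^{j-1}y_1+1-\alpha^{j-1}>\max\{\theta,\,1-\alpha^{j-1}\}.$$

*Falling front.* For $1\le i\le d$, the plateau bound and b) give
$$y_{T-d+i}\ge\alpha^i(y_{T-d}+2\theta/\alpha)>\alpha^i(G-\rho_{d-1})=\theta\alpha^{i-d+1}.$$
The right side is at least $\theta$ for $i<d$, and at least $\theta/2$ for $i=d$.

In each case $s(y_j)\ge\psi(j)$, which completes the induction.

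For every $k>k_0$ we also obtain $v_k(t_k+T-d)>1-\alpha^{d-1}\ge1-2\lambda>2/3$. Each agent is represented by infinitely many such $k$. The last claim follows because $2/3>\theta$ and $2wr>w$. ∎

Away from resonance, we can apply Lemma 3 to any long pulse. At a resonance, an isolated pulse may rise one period more slowly than it falls. We then use a train of short pulses, each of which leaves the head start that the next one needs.

For $n=2020$ and $B\in\{10,1010\}$, let $Q_B$ be the box of states in which all $|x_{k,b}|\in[3w/5,3w/4]$ and $x_{k,b}$ has sign $(-1)^{\lfloor k/B\rfloor}$. Each box has probability $(3w/40)^{4040}$.

**Proposition 3 (Two boxes cover every inertia).** *Let $n=2020$, $w\in[1/8,1/2]$, $L\ge3$, and $\alpha\in[1/2,1)$. For at least one $B\in\{10,1010\}$, all agents swing with amplitude $2w/3$ along every trajectory of (6) that starts in $Q_B$.*

*Proof.* See Appendix A. ∎

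*Proof of Theorem 1.* Part i) is Proposition 3 with $w=1/2$. Part ii) is proved in Appendix B. ∎

## IV. Limits of Inertial Stabilization

### A. The Worst-Case Probability of Settling

We now join many ladders into one strongly connected network. We shield them with cliques that never change stance, like the robust polarized clusters of [3].

**Theorem 2 (Exponentially rare settling).** *There is an absolute constant $c>0$ such that the following hold.*

*i) **Construction.** For every positive multiple $N$ of $4048$, there is a strongly connected directed network on $N$ agents, each with four sources of weight $1/4$, with this property. For every common $L\ge3$ and every $\alpha\in[1/2,1)$, with probability at least $1-e^{-cN}$, at least $cN$ agents swing with amplitude $1/6$.*

*ii) **Optimality.** On every network with all $L_i\ge2$ and $\alpha\in[1/2,1)$, the probability of settling is at least $(2/5)^N$.*

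*Proof.* i) Arrange $M=N/4048$ modules in a cycle. Each consists of a ladder with 2020 rungs and two cliques $C^+$ and $C^-$ of four agents each. A ladder agent listens to its twin, its predecessor, one member of $C^+$, and one member of $C^-$. A clique member listens to the other three members and to one ladder agent of the previous module. The network is strongly connected. All weights are $1/4$, so all agents use the code for $\xi=4/h$.

Call a module *good* if $C^+$ starts in $(1/5,1]$, $C^-$ starts in $[-1,-1/5)$, and the ladder starts in the box selected by Proposition 3 for $w=1/4$. Modules are good independently, with probability $c_0=(2/5)^8(3/160)^{4040}$.

While all of $C^+$ exceeds $1/5>\tau$, each member receives an aggregate signal of at least $(3r-r)/4>1/4$. So in a good module $C^+$ broadcasts $r$ forever, whatever the other modules do. Likewise $C^-$ broadcasts $-r$ forever. These signals cancel, the ladder obeys (6), and its 4040 agents swing with amplitude $1/6$.

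By the Chernoff bound, fewer than $c_0M/2$ modules are good with probability at most $e^{-c_0M/8}$. Take $c=c_0/(8\cdot4048)$.

ii) Here $\xi_i\ge2$, so by (4) every interior threshold is below $3-2\sqrt2<1/5$. Every top level is at least $1/2$. If all opinions start above $1/5$, they stay there and the public profile is constant. This event has probability $(2/5)^N$. ∎

For $L\ge3$, no convergence guarantee valid on all networks can therefore beat an exponentially small probability, however high the inertia.

### B. A Reversed Inertia Threshold

Inertia can also be the cause of switching. As it grows, the neutral bin narrows, and a weak influence that was filtered out becomes public.

**Theorem 3 (Reversed threshold).** *There is an absolute constant $c>0$ such that, for every $\alpha^*\in[1/2,1)$ and every positive multiple $N$ of $4045$, some strongly connected weighted directed network on $N$ agents, with fixed bin counts $L_i\in\{1,2,3\}$, has both properties below.*

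*i) If $0\le\alpha<\alpha^*$, every trajectory settles.*

*ii) If $\alpha^*<\alpha<1$, then with probability at least $1-e^{-cN}$, at least $cN$ agents swing with amplitude $1/12$.*

*Proof.* By (3), the three-bin code has thresholds $\pm1/(4\xi-1)$ and middle level $0$. Put
$$\bar\tau(\alpha)=\frac{3h}{32-3h},\qquad\omega=2\bar\tau(\alpha^*).$$
The function $\bar\tau$ is strictly decreasing and is below $1/5$.

Arrange $N/4045$ modules in a cycle, each with the following agents.

| Agents | Bins | Sources and weights |
|---|---|---|
| Ladder with 2020 rungs | 3 | twin and predecessor, $1/8$ each; $R_1$ and $R_2$, $3/8$ each |
| $Z$ | 1 | eight ladder agents of the previous module, $1/8$ each |
| $S_1$, $S_2$ | 2 | $Z$, weight $1$ |
| $R_1$ | 3 | $S_1$, weight $1$ |
| $R_2$ | 3 | $S_2$, weight $\omega$; $Z$, weight $1-\omega$ |

The network is strongly connected. Ladder agents have $\xi=8/h$. Agents $R_1$ and $R_2$ have $\xi=8/(3h)$, so they share the thresholds $\pm\bar\tau(\alpha)$ and a top level $\bar r>1/2$.

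Agent $Z$ always broadcasts $0$. The opinions of $S_1$ and $S_2$ are thus multiplied by $\alpha$ in every period, and each of them broadcasts a constant $\pm1/2$ from time 1 on.

i) The opinion of $R_1$ tends to $\pm1/2$, so its signal is eventually a constant $\pm\bar r$. The opinion of $R_2$ tends to $\pm\bar\tau(\alpha^*)$, strictly inside its neutral bin, so its signal is eventually $0$.

Ladder agents have $\tau\le1/31$ and $r\le16/31$. Their aggregate signals therefore eventually have the sign of $R_1$ and magnitude at least
$$\frac38\cdot\frac12-\frac14\cdot\frac{16}{31}=\frac{29}{496}>\frac1{31}.$$
Each ladder agent eventually stays in one extreme bin, so the trajectory settles.

ii) Call a module good if $S_1$ and $R_1$ start above $1/5$, $S_2$ and $R_2$ start below $-1/5$, and the ladder starts in the box selected by Proposition 3 for $w=1/8$. Modules are good independently, with probability $(2/5)^4(3/320)^{4040}$.

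In a good module, $R_1$ always receives $1/2>\bar\tau(\alpha)$, and $R_2$ always receives $-\bar\tau(\alpha^*)<-\bar\tau(\alpha)$. They broadcast $\bar r$ and $-\bar r$ forever. The ladder then obeys (6), so its agents swing with amplitude $1/12$. The Chernoff bound finishes the proof as in Theorem 2. ∎

## V. Conclusion

In strategic-CODA dynamics, inertia slows the agents and narrows the inner bins of their credible codes at the same time. The second effect can defeat the first. On suitable directed networks, settling is exponentially unlikely at every common inertia in $[1/2,1)$, and with mixed bin counts, raising inertia can turn a globally convergent network into one that almost never settles. A convergence theory for the model therefore needs hypotheses beyond high inertia and strong connectivity.

Our constants are not optimized, and the constructions behind Theorems 1–3 rely on directed links and on exact cancellation between sources. We leave open whether switching can remain likely as $\alpha\to1$ on undirected networks, for generic weights, or for generic heterogeneous inertia.

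## Appendix

### A. Proof of Proposition 3

Take $\delta=h^{100}$. In either box, the rescaled opinions have magnitude in $[1/2,3/4]$, because $1<2r<13/12$.

Put $g=\lfloor d/3\rfloor$. Since $d\ge3$, we have $g\ge d/5$. By (11) and $\theta<1/7$,
$$\alpha^g\ge\lambda^{1/3}>(\theta/4)^{1/3}>2\theta.$$
So Lemma 1 applies with $a=1/2$.

We first give a criterion for condition a) of Lemma 3. Let $t_0=0$ and $T=md$ for an integer $m\ge2$. Suppose that $v_k(0)\ge1/2$ on the $5(k_0+m)$ consecutive rungs ending at $k_0$. For $k<-m$, the pulse ends before time $0$. For $-m\le k\le k_0$, rung $k$ has position $k+4k_0+5m$ in the run, which is positive and at least $5(k+m)$. By Lemma 1, $v_k>\theta$ through time $(k+m)d=t_k+T$. Hence a) holds.

*Case 1: $\alpha$ is not $\delta$-resonant.* Then $\rho_d\le-\delta$ and $\rho_{d-1}\ge\delta$. Use $Q_{1010}$, with $m=101$ and $k_0=100$.

The criterion requires a run of 1005 rungs, so a) holds after rotating the labels. By (11), $\alpha^{T-d-1}\le2\lambda^{100}<\delta$, which gives b). For $k>100$ we have $t_{k-1}\ge100d$, so (9) gives
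$$v_k(t_{k-1})\ge-1-7\lambda^{100}>-1-\delta\ge-1+\rho_d.$$
This is c).

*Case 2: $\alpha$ is $\delta$-resonant.* Then $|\rho_d|<\delta$. Use $Q_{10}$, with $p=20$, $m=2$, and $k_0=0$.

The criterion requires a run of 10 rungs, so a) holds after rotating the labels. By (11),
$$\alpha^{T-d-1}\le2\lambda<2h/3<h-\delta<\rho_{d-1},$$
which is b).

For c), first let $1\le k\le20$. Since $v_k(0)\ge-3/4$, (9) gives $1+v_k(t_{k-1})\ge\lambda^{19}/4>\lambda^{20}$. Now let $k>20$. Then $v_k=v_{k-20}$, and (12) at time $t_{k-20}+1\le t_{k-1}$ shows that $v_k>\theta>0$ at that time. By (9), $1+v_k(t_{k-1})>\lambda^{19}>\lambda^{20}$. In both cases c) follows from
$$\lambda^{20}>(h/16)^{20}\ge h^{100}=\delta>\rho_d.$$

In either case Lemma 3 applies to $\mathbf x$. It also applies to $-\mathbf x$, because $-Q_B$ is a rotation of $Q_B$. Every agent therefore swings with amplitude $2w/3$. ∎

### B. Proof of Theorem 1 ii)

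Let $w=1/2$, $h\le1/16$, and $\delta=h^{3/2}$. Let $\mathcal R$ be the set of $\delta$-resonant values of $\alpha$ in this range.

*Step 1: Resonances are sparse.* Put $J(h)=\ln(G/\theta)/\ln(1/\alpha)$, so that $\rho_j=G(1-\alpha^{J-j})$. If $\alpha\in\mathcal R$, then $|1-\alpha^{J-d}|<h^{3/2}$, and hence $|J-d|\le2h^{1/2}$.

By (4), $\varepsilon$ and $\gamma$ extend analytically to $h=0$. So $\ln(G/\theta)-\ln(1/h)$ is analytic there, and
$$J'(h)\sim-h^{-2}\ln(1/h)\qquad(h\to0).$$
For small $H$, the function $J$ is thus monotone on $[H/2,H]$, with $|J'|$ within constant factors of $\Lambda=H^{-2}\ln(1/H)$. It comes within $2H^{1/2}$ of $O(H\Lambda)$ integers, and each of these accounts for a set of $h$ of measure $O(H^{1/2}/\Lambda)$. The total is $O(H^{3/2})$. Summing over dyadic intervals gives the stated bound.

*Step 2: Three rungs launch a pulse.* Fix $a\in(0,1/2]$, and suppose that both agents of each of the rungs $-2,-1,0$ start in $[a,1]$. Then $v_k(0)\ge a$ on these rungs.

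As $h\to0$, (11) gives $\lambda\to0$ and $d\to\infty$. Put $g=\lfloor0.99d\rfloor$ and $g'=\lceil1.01d\rceil+1$. For small $h$,
$$a\alpha^g\ge a\lambda^{0.99}>4\lambda>\theta,\qquad8\alpha^{g'-1}\le8\lambda^{1.01}<\theta.$$
We claim that
$$v_k>\theta\ \text{ on }\ [\max\{k,0\}g',\,(k+3)g],\qquad-2\le k\le2.\tag{13}$$
For $k\le0$, this is Lemma 1.

Let $k\in\{1,2\}$, and assume (13) for $k-1$. On $[(k-1)g',(k+2)g]$, the bracket in (8) is nonnegative. Since $v_k\ge-8$ always, we get $v_k(kg'-1)\ge-8\alpha^{g'-1}>-\theta$. On the same interval, $v_k(t)>-\theta$ implies $v_k(t+1)>\theta$, by (7). Hence $v_k>\theta$ on $[kg',(k+2)g]$, where the bracket equals $2$.

For small $h$, this last interval has length at least $d$. So $v_k((k+2)g)\ge1-\lambda\ge a$, and Lemma 1 adds $g$ more periods. This proves (13).

Now let $\alpha\notin\mathcal R$. We apply Lemma 3 with $k_0=2$, $t_0=\lceil0.1d\rceil$, and $T=\lceil2.7d\rceil$, for small $h$.

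For $k\le-3$, the interval $[t_k,t_k+T]$ contains only negative times. For $-2\le k\le2$, its nonnegative part lies in the interval in (13). This gives a). Next, $\alpha^{T-d-1}\le2\lambda^{1.7}<\delta\le\rho_{d-1}$, which is b). For $k>2$ we have $t_{k-1}\ge2d$, so (9) gives
$$v_k(t_{k-1})\ge-1-7\lambda^2>-1-\delta\ge-1+\rho_d,$$
which is c).

The same argument applies to $-\mathbf x$. Thus, for $\alpha\notin\mathcal R$ close enough to $1$, all agents swing with amplitude $1/3$ whenever three consecutive rungs start in $[a,1]$ and three consecutive rungs start in $[-1,-a]$.

*Step 3: Probability.* A given triple of rungs starts in $[a,1]$ with probability $\pi_a=((1-a)/2)^6$, and likewise for $[-1,-a]$. There are $\lfloor n/3\rfloor\ge2$ disjoint triples. Both kinds therefore occur with probability at least
$$\max\big\{\pi_a^2,\ 1-2(1-\pi_a)^{\lfloor n/3\rfloor}\big\}.$$
Let $\alpha\to1$ outside $\mathcal R$, and then let $a\to0$. ∎

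## References

[1] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce, and T. Başar, "Network-induced strategic communication in opinion dynamics," arXiv:2607.16036, 2026.

[2] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, no. 4, 2008.

[3] N. R. Chowdhury, I.-C. Morărescu, S. Martin, and S. Srikant, "Continuous opinions and discrete actions in social networks: A multi-agent system approach," arXiv:1602.02098, 2016.

[4] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, pp. 1431–1451, 1982.

[5] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, pp. 423–439, 1985.

[6] K. Pakdaman et al., "Transient oscillations in continuous-time excitatory ring neural networks with delay," *Phys. Rev. E*, vol. 55, pp. 3234–3248, 1997.

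[7] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, pp. 187–189, 1980.

[8] R. Coutinho, B. Fernandez, R. Lima, and A. Meyroneinc, "Discrete time piecewise affine models of genetic regulatory networks," *J. Math. Biol.*, vol. 52, pp. 524–570, 2006.

[9] W. Just and M. Malicki, "Cooperative Boolean systems with generically long attractors II," arXiv:1302.3830, 2013.

[10] R. Carretero-González, D. K. Arrowsmith, and F. Vivaldi, "Mode-locking in coupled map lattices," *Physica D*, vol. 103, pp. 381–403, 1997.

[11] R. Coutinho and B. Fernandez, "Extended symbolic dynamics in bistable CML: Existence and stability of fronts," *Physica D*, vol. 108, pp. 60–80, 1997.
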